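\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\fav}{\mathrm{top}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dfc}{\mathrm{def}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sz}[1]{\lVert #1\rVert}

\title{\bf Constant Metric Distortion for Randomized Matching\\ in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-sided metric matching, $n$ agents and $n$ items lie in an unknown metric space, and an algorithm must match them knowing only how each agent ranks the items by distance. Constant distortion is known to be achievable on the line and impossible in general metrics. We show that it is achievable in every fixed dimension. For every $\lambda$, there is a randomized ordinal algorithm whose expected utilitarian social cost is at most $C(\lambda)$ times the optimum in every $\lambda$-doubling metric, independently of $n$. This covers the Euclidean plane and every normed space of fixed dimension. The result is information-theoretic: we do not bound the running time. It follows from a structural theorem: if doubling metrics induce the same rankings, then the optimal matching cost of their sum is within a constant factor of the sum of their optimal costs.
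\end{abstract}

\section{Introduction}
Assigning students to schools, or tenants to houses, is usually done on the basis of rankings. Rankings are easy to report, but they hide how much an agent loses when it moves down its list. The \emph{distortion} of an algorithm \cite{PR06} measures the effect of this missing information. It is the worst-case ratio between the social cost of the algorithm's outcome and the optimal social cost. In \emph{metric matching}, the agents and the items are points of a metric space, and the cost of an agent is the distance to its item.

Caragiannis et al.~\cite{CFFHT24} introduced this problem and showed that random serial dictatorship has distortion at most $n$ for the utilitarian social cost. Anari et al.~\cite{ACR23} gave a deterministic algorithm with distortion $O(n^2)$ and proved that every algorithm, even a randomized one, has distortion $\Omega(\log n)$. Charikar et al.~\cite{CHHHR26} recently obtained a randomized upper bound of $O(n^{\log_4 3})$.

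A bound that does not grow with $n$ therefore requires an assumption on the space. Filos-Ratsikas et al.~\cite{FGLRV25} proved such a bound for the line, where a deterministic algorithm achieves the optimal distortion of $3$, and they proposed the Euclidean plane as a next case. Their algorithm recovers part of the left-to-right order of the items, which has no counterpart in two dimensions. To our knowledge, the best published bound for the plane is the polynomial one for general metrics. Is constant distortion a property of the line, or of low dimension?

\subsection{Our Contribution}
We show that low dimension suffices.

\begin{inftheorem}
For every $\lambda$, there is a randomized ordinal algorithm for one-sided matching whose distortion on $\lambda$-doubling metrics, with respect to the utilitarian social cost, is bounded by a constant that depends only on $\lambda$. In particular, constant distortion is achievable in $\mathbb{R}^p$, under any norm, for every fixed $p$.
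\end{inftheorem}

This extends the constant bound of \cite{FGLRV25} from one dimension to all fixed dimensions. Some dependence on $\lambda$ is necessary by \cite{ACR23}, since every metric on $2n$ points is $2n$-doubling. On the line itself, the guarantee of \cite{FGLRV25} remains stronger: it is deterministic, has a small constant, and holds for all $k$-centrum costs at once. We observe that the last of these properties cannot be retained in the plane.

The algorithm plays an optimal strategy against an adversary who chooses the metric. By the minimax theorem, its analysis reduces to the following statement, whose proof takes most of the paper.

\begin{inftheorem}
If $d_1,d_2,\dots$ are finitely many $\lambda$-doubling metrics consistent with the same rankings, then $\OPT(\sum_j d_j)\le C(\lambda)\sum_j \OPT(d_j)$, where $\OPT$ is the minimum total cost of a matching.
\end{inftheorem}

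\subsection{Further Related Work}
Hastings and Richter~\cite{HR26} extended the result for the line to algorithms with predictions. Anshelevich and Zhu~\cite{AZ21} obtained distortion $3$ in general metrics when the distances between items are known; we borrow their idea of moving each agent to its favorite item. Haqi and Oveis Gharan~\cite{HO26} derandomize ordinal matching algorithms at a polylogarithmic loss. Ghassemi et al.~\cite{GSS26} obtained constant distortion in fixed doubling dimension for minimum spanning trees, in a model where every point reports a ranking.

The counting in Section~\ref{sec:anchors} is of the same kind as in the RepMatch algorithm of \cite{ACR23}, where a tight group of agents must be close to equally many items. The recursive halving of paths in Section~\ref{sec:size} is modeled on Frink's metrization argument \cite{Frink37}, and we analyze it with a variant of Doob's maximal inequality.

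\section{Preliminaries}
An instance has a set $A$ of $n$ agents and a set $G$ of $n$ items. Each agent $a$ has a strict ranking $\succ_a$ of $G$, with favorite item $\fav(a)$. A metric $d$ on $A\cup G$ may assign distance zero to distinct points. It is \emph{consistent} with the rankings if $g\succ_a g'$ implies $d(a,g)\le d(a,g')$.

A metric is \emph{$\lambda$-doubling} if, for every $h$, each set of diameter at most $h$ can be covered by $\lambda$ sets of diameter at most $h/2$. Subsets of a $p$-dimensional normed space are $2^{O(p)}$-doubling. In a $\lambda$-doubling metric, a set whose pairwise distances lie in $[h,ah]$, with $h>0$, has at most $\lambda^{\lfloor\log_2 a\rfloor+1}$ points. We call this the \emph{packing bound}.

The \emph{$k$-centrum cost} $\SC_k(M|d)$ of a perfect matching $M$ is the sum of the $k$ largest distances $d(a,M(a))$. The \emph{utilitarian social cost} is $\SC=\SC_n$, and $\OPT(d)=\min_M\SC(M|d)$. A randomized ordinal algorithm maps the rankings to a distribution over matchings. It has \emph{distortion} at most $C$ on a class of metrics if $\mathbb{E}[\SC(M|d)]\le C\cdot\OPT(d)$ for all rankings and all consistent $d$ in the class. Distortion for $\SC_k$ is defined in the same way.

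We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\lambda$. The letter $C$ denotes such constants. The notation $O(\cdot)$ hides only \emph{absolute} constants. A \emph{dyadic} number is an integer power of $2$, and a \emph{dyadic range} is an interval $[h,2h)$ with $h$ dyadic.

\subsection{Sums of consistent metrics}
Throughout, $(d_j)$ is a finite family of $\lambda$-doubling metrics consistent with the same rankings, $M_j$ is an optimal matching for $d_j$, and
\[
D=\sum_j d_j,\qquad \Omega=\sum_j\OPT(d_j).
\]
For every agent $a$ and all items $g,g'$,
\begin{equation}\label{eq:mono}
D(a,g)\le D(a,g')\quad\Longrightarrow\quad d_j(a,g)\le d_j(a,g')\ \text{ for all } j.
\end{equation}
Indeed, by consistency the differences $d_j(a,g')-d_j(a,g)$ are all nonnegative or all nonpositive, and their sum is nonnegative.

The \emph{offsets} of an agent are $o_j(a)=d_j(a,\fav(a))$ and $o(a)=\sum_j o_j(a)$. Clearly $\sum_a o(a)\le\Omega$.

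\section{Achieving constant distortion in fixed dimension}
We first explain why we work with a single objective. We then define the algorithm and outline its analysis.

\subsection{A lower bound for simultaneous guarantees}
\begin{observation}
For infinitely many $n$, every randomized algorithm has distortion at least a constant times $\sqrt n$ in the Euclidean plane for $\SC_1$ or for $\SC_n$, even if it knows the metric.
\end{observation}
\begin{proof}
Let $n=2q^2+q$. Let $p_0,\dots,p_n$ be the lattice points along the polygonal path $(0,q^2)$, $(0,0)$, $(q,0)$, $(q,q^2)$. Place agents at $p_0,\dots,p_{n-1}$ and items at $p_1,\dots,p_n$. The optimal values of $\SC_1$ and $\SC_n$ are at most $1$ and $q$. The pairs of any matching contain a walk from $p_0$ to $p_n$. Either some step has length at least $q$, or the walk visits the bottom side and has length at least $2q^2$. One of these events has probability at least $1/2$.
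\end{proof}

\subsection{The matching algorithm}
Given the rankings and $\lambda$, the algorithm \textsc{MinimaxMatch} samples from a distribution over matchings that minimizes the distortion over all consistent $\lambda$-doubling metrics.

\begin{theorem}\label{thm:main}
For every $\lambda$ there is a constant $C(\lambda)$ such that \textsc{MinimaxMatch} has distortion at most $C(\lambda)$ on $\lambda$-doubling metrics with respect to the utilitarian social cost.
\end{theorem}

Since $\SC_k\le\SC_n\le(n/k)\SC_k$, the distortion for $\SC_k$ is at most $C(\lambda)\,n/k$. We derive Theorem~\ref{thm:main} from the following result.

\begin{theorem}\label{thm:sum}
For every finite family of $\lambda$-doubling metrics consistent with the same rankings, $\OPT(D)\le C(\lambda)\,\Omega$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take finitely many consistent $\lambda$-doubling metrics $d_j$ and weights $w_j\ge0$. By Theorem~\ref{thm:sum} for the metrics $w_jd_j$, some matching $M$ satisfies
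$\sum_j w_j\big(\SC(M|d_j)-C(\lambda)\OPT(d_j)\big)\le0$.
By von Neumann's minimax theorem, one distribution satisfies $\mathbb{E}[\SC(M|d_j)]\le C(\lambda)\OPT(d_j)$ for all $j$. Each such constraint defines a closed subset of the compact set of distributions. Hence one distribution satisfies the constraints of all consistent $\lambda$-doubling metrics.
\end{proof}

The proof of Theorem~\ref{thm:sum} has four steps.

\smallskip\noindent{\bf Step 1.} Items report no rankings. We show that the total $D$-distance from the items to their nearest agents is $\lesssim\Omega$, so each item can borrow a ranking.

\smallskip\noindent{\bf Step 2.} We pass to a symmetric instance in which all points have nearly accurate rankings.

\smallskip\noindent{\bf Step 3.} Different metrics $d_j$ may dominate $D$ at different places and scales. We define the \emph{depth} of a set, which counts how often the dominant metrics change above it. Distances still obey an approximate triangle inequality after we discount them exponentially in the depth.

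\smallskip\noindent{\bf Step 4.} We build a matching in stages, from large depth to small depth. Each stage is paid for by the matchings $M_j$ of the metrics that dominate there. The discount prevents the costs of the stages from compounding.

\section{Analysis of \textsc{MinimaxMatch}}

\subsection{Step 1: Items are close to agents}\label{sec:anchors}
\begin{lemma}\label{lem:anchors}
$\sum_{g\in G}\min_{a\in A}D(a,g)\lesssim\Omega$.
\end{lemma}

In this subsection $\Lambda=1000$, the integer $N$ is given by the next lemma, $\varepsilon=100^{-N^2}/1000$, and $\gamma>0$ is sufficiently small in terms of $N$ and $\varepsilon$.

\begin{lemma}\label{lem:pack}
There is $N=N(\lambda)$ such that, for small $\gamma$ and all $\delta>0$, a set of agents with offsets $o(a)\le6\gamma\delta$ and pairwise $D$-distances in $[\delta/100,4\Lambda\delta]$ has at most $N$ members.
\end{lemma}
\begin{proof}
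Take $N+1$ such agents. Let $\Delta_j$ be their $d_j$-diameter and $\bar o_j$ the sum of their offsets $o_j$. For small $\gamma$ we have $\sum_j\bar o_j\le\delta/1000$. Fix a member $a$, and let $b$ be the member maximizing $D(a,\fav(b))$. By \eqref{eq:mono}, $\Delta_j\le2d_j(a,\fav(b))+2\bar o_j$, so $\sum_j\Delta_j\le9\Lambda\delta$.

For each member $a$, let $a'\ne a$ be the member minimizing $D(a,\fav(a'))$. By \eqref{eq:mono}, $d_j(a,\fav(a'))\le d_j(a,b)+\bar o_j$ for all members $b\ne a$. Cover the members by $\lambda^i$ sets of $d_j$-diameter at most $2^{-i}\Delta_j$. All but $\lambda^i$ members share a set with another member. So the average of $d_j(a,\fav(a'))$ is at most $(2^{-i}+\lambda^i/N)\Delta_j+\bar o_j$. Summing over $j$ gives $0.008\le9\Lambda(2^{-i}+\lambda^i/N)$, which fails for suitable $i$ and $N$.
\end{proof}

\paragraph{Cells and centers.}
Let $\psi(g)=\min_a\big(D(a,g)+o(a)/\gamma\big)$. We will bound $\sum_g\psi(g)$. For each dyadic \emph{scale} $\delta$, choose a maximal set of agents with offsets at most $6\gamma\delta$ and pairwise $D$-distances at least $\delta$. Call them the \emph{cells} of this scale. Assign each item with $3\delta\le\psi(g)<6\delta$ to a cell within $D$-distance $7\delta$. By Lemma~\ref{lem:pack}, any point is within $2\Lambda\delta$ of at most $N$ cells of scale $\delta$.

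Fix a cell $z$ of scale $\delta$ with a nonempty set $F$ of assigned items. We must pay for $\delta|F|$. An agent $b$ is \emph{local} if $D(z,\fav(b))\le\Lambda\delta$. It is \emph{blunt} if it is local and $o(b)>\gamma\delta$. If more than $|F|/(4(2N)^N)$ agents are blunt, we split $\delta|F|$ among them. An agent $b$ is blunt for at most $N$ cells per scale, and only at scales below $o(b)/\gamma$, so it receives $\lesssim o(b)$ in total. From now on, at most $|F|/(4(2N)^N)$ agents are blunt.

Among the local agents that are not blunt, choose a maximal set of \emph{centers} with pairwise $D$-distances at least $\delta/100$. Put each local non-blunt agent in the \emph{group} of a nearest center. There are at most $N$ centers. By the definition of $\psi$, each is at $D$-distance at least $2\delta$ from $F$. The \emph{proxy} $p(b)$ of a non-blunt agent $b$ is $\fav(c)$ if $b$ is in the group of $c$, and $\fav(b)$ if $b$ is not local.

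For a set $\cC$ of centers, let $A(\cC)$ be the union of their groups. Let $Z(\cC)$ be the set of items at $D$-distance less than $\delta$ from $\cC$, and put $\dfc(\cC)=|A(\cC)|-|Z(\cC)|$. Every matching has at least $\dfc(\cC)$ edges from $A(\cC)$ to items outside $Z(\cC)$; we call them \emph{exits}. The set $\cC$ is \emph{closed} if $\fav(c')\succ_c p(b)$ for all $c,c'\in\cC$ and all non-blunt $b\notin A(\cC)$.

Suppose that $S>0$ and $o_j(c)\le\varepsilon S$ for all $c\in\cC$. By the pigeonhole principle, there is $\tau\in[\varepsilon S,S/1000]$ such that no $d_j$-distance within $\cC$ lies in $(\tau,100\tau]$. The relation $d_j\le\tau$ then partitions $\cC$ into \emph{classes}. An edge of $M_j$ is \emph{cheap} if its $d_j$-length is at most $\tau$.

\begin{lemma}\label{lem:split}
In this situation, let $\cE$ be a set of $q\ge|F|/(2N)^N$ edges of $M_j$ whose items lie outside $Z(\cC)$. Assume that, for every cheap $(y,g)\in\cE$ with $y$ not blunt, $y$ is in the group of some $c\in\cC$ and
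\begin{equation}\label{eq:far}
d_j(c,p(b))>100\tau\quad\text{for all non-blunt } b\notin A(\cC).
\end{equation}
Call the class $\cK$ of such a center $c$ \emph{active}. Then, in $d_j$, all centers of $\cK$ are within $4\tau$ of $g$, and all items of $Z(\cK)$ are within $5\tau$ of $c$. Moreover, one of the following holds.
\begin{enumerate}
\item[(i)] At least $q/4$ edges of $M_j$ are not cheap and either belong to $\cE$ or end in $Z(\cK)$ for an active class $\cK$.
\item[(ii)] Some class $\cK$ is closed and has $\dfc(\cK)\ge q/(2N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use \eqref{eq:mono} throughout. Since $D(y,\fav(c))\le D(y,g)$, we have $d_j(y,c)\le2\tau$. So each $c'\in\cK$ is within $4\tau$ of $g$, and hence of every item that is $D$-closer to $c'$ than $g$ is. This proves the first assertion. In particular, the sets $Z(\cK)$ of active classes are disjoint.

By \eqref{eq:far} and the choice of $\tau$, we have $d_j(c,p(b))>99\tau$ for all non-blunt $b\notin A(\cK)$. Hence $\cK$ is closed.

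Suppose a non-blunt agent $b$ has a cheap edge into $Z(\cK)$, so that $d_j(b,c)\le6\tau$. If $D(c,p(b))<\delta$, then $d_j(c,p(b))\le5\tau$. Otherwise $D(b,p(b))\le D(b,\fav(c))$, which gives $d_j(c,p(b))\le13\tau$. In both cases $b\in A(\cK)$.

Thus every edge that is in $\cE$, or ends in $Z(\cK)$ for an active $\cK$, has its agent in the groups of an active class, unless the edge is not cheap or the agent is blunt. If (i) fails, there are at most $q/2$ exceptions. The values $\dfc(\cK)$ of the active classes then sum to at least $q/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
For each remaining cell we find a \emph{certificate}. It consists of numbers $S_j\ge0$ with $\Gamma=\sum_jS_j\ge\delta/10$ and a set of \emph{eligible} indices that contribute at least $\Gamma/3$ to this sum. For each eligible $j$, it lists $\gtrsim|F|$ edges of $M_j$ of $d_j$-length at least $\varepsilon S_j$. Indices with $S_j=0$ are never eligible. There are three kinds of certificates.

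\smallskip\noindent\emph{Outer certificates.}
Let $\cC$ be the set of all centers. If all agents are local, then $\cC$ is closed and $\dfc(\cC)\ge|F|/2$. Otherwise, let $g^*$ be the item $D$-closest to $z$ among the favorites of non-local agents. Put $S_j=d_j(z,g^*)$, so that $\Gamma>\Lambda\delta$. Declare $j$ eligible if $d_j(z,g)\le S_j/10$ for all $g\in F$ and $o_j(c)\le\varepsilon S_j$ for all centers $c$. By \eqref{eq:mono}, the other indices contribute at most $70\delta+N\gamma\delta/\varepsilon\le\Gamma/2$.

Let $j$ be eligible, so that also $o_j(z)\le S_j/10$. A non-local agent $b$ satisfies
\[
S_j\le d_j(z,\fav(b))\le2d_j(z,b)+o_j(z),
\]
so it has no cheap edge into $F$. If a member of the group of $c$ has a cheap edge into $F$, then $d_j(z,c)\le S_j/10+3\tau$, which gives \eqref{eq:far}. So Lemma~\ref{lem:split} applies to the edges into $F$. If (i) holds for all eligible $j$, we have a certificate. Otherwise we obtain a closed set $\cC$ with $\dfc(\cC)\ge|F|/(2N)$.

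\smallskip\noindent\emph{Wide certificates.}
Suppose the current closed set $\cC$ has $D$-diameter above $\delta/10$. Let $S_j$ be its $d_j$-diameter. Declare $j$ eligible if $o_j(c)\le\varepsilon S_j$ for all $c\in\cC$; the other indices contribute at most $N\gamma\delta/\varepsilon\le\Gamma/2$. Closedness gives $d_j(c,p(b))\ge S_j/2-\varepsilon S_j$ in \eqref{eq:far}, so Lemma~\ref{lem:split} applies to the exits. If (i) holds for all eligible $j$, we have a certificate. Otherwise we replace $\cC$ by the class from (ii), which is a proper subset. This happens fewer than $N$ times, so $\dfc(\cC)\ge|F|/(2N)^N$ throughout.

\smallskip\noindent\emph{Narrow certificates.}
Suppose $\cC$ has $D$-diameter at most $\delta/10$, and fix $c\in\cC$. Let $g^*$ be the item outside $Z(\cC)$ that is $D$-closest to $c$. Put $S_j=d_j(c,g^*)$, so that $\delta\le\Gamma\le2\Lambda\delta$. Let $s_j$ be the largest $d_j(c,g)$ over items with $D(c,g)\le\delta/8$. By \eqref{eq:mono}, $\sum_js_j\le\delta/8$. Declare $j$ eligible if $S_j\ge5s_j$; these indices contribute at least $3\Gamma/8$. Every exit $(y,g)$ has $D(c,\fav(y))\le0.111\delta$. Hence $S_j\le d_j(c,g)\le s_j+2d_j(y,g)$, and the exits form a certificate.

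\smallskip\noindent\emph{Payments.}
Each edge of $M_j$ listed in a certificate pays $\delta S_j/\Gamma$. Every cell then collects $\gtrsim\delta|F|$. It remains to show that a fixed edge $(y,g)$ of $M_j$ pays $\lesssim d_j(y,g)$ in total.

The edge pays at most once as an edge into $F$ in an outer certificate. For each other payment, define its \emph{base} $p$ to be $\fav(y)$ if the edge is listed as an exit, and $g$ otherwise. The cell is within $D$-distance $2\Lambda\delta$ of $p$, so there are at most $N$ payments per scale and base. Also $S_j\le d_j(y,g)/\varepsilon$. It therefore suffices to fix the kind, the base and the dyadic range $[h,2h)$ of $S_j$, and to show that $\sum\delta/\Gamma\lesssim1$ over these payments. Mark with a prime the data of one such payment of largest scale.

For outer certificates, $p$ is within $\delta'$ of a center $c$ of an active class. Since $c$ is at distance at least $2\delta'$ from $F'$, every item within $D$-distance $\delta'$ of $p$ is within $d_j$-distance $4\tau'$ of $c$. If another payment had $\Gamma\le\delta'/10$, this would apply to its items $\fav(z)$ and $g^*$. We would get $S_j\le S_j/10+8\tau'$, and so $S_j<S'_j/2$, a contradiction. Hence always $\Gamma>\delta'/10$, and $\sum\delta/\Gamma\le20N$.

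For narrow certificates, suppose another payment had $\delta\le\delta'/(1000\Lambda)$. Its items $\fav(c)$ and $g^*$ would be within $3\Lambda\delta$ of $p$, and so within $\delta'/8$ of $c'$. We would get $S_j\le S_j/5+2S'_j/5$, again a contradiction. So $\lesssim1$ scales occur.

For wide certificates, $p$ is within $d_j$-distance $2S_j$ of a center of $\cC$. If $p=g$, this is part of Lemma~\ref{lem:split}. If $p=\fav(y)$, the center of $y$ prefers $p$ to the favorite of another center of $\cC$ at $D$-distance at least $\delta/20$ from it. From each certificate pick a center $c_i\in\cC$ with $D(c_i,p)\ge\delta/20$. If the scale of $c_i$ exceeds that of $c_l$ by a large constant factor, then $c_l$ prefers the favorites of all centers in its own certificate to $\fav(c_i)$. Hence $d_j(c_l,c_i)\ge h/4$. All $c_i$ are within $d_j$-distance $6h$ of $p$, so by the packing bound $\lesssim1$ scales occur.
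\end{proof}

\subsection{Step 2: A symmetric instance}\label{sec:tokens}
The notation introduced in Step 1 is no longer needed. We now fix the following parameters, in this order: $K=10^4$, a large absolute integer $L\ge20$,
\[
R=12(8K)^{4L},\qquad \eta=\frac1{12LR^2},
\]
and $\kappa>0$, sufficiently small in terms of $\eta$ and $\lambda$.

For each agent $a$, create a positive \emph{token} located at $\fav(a)$ that uses the ranking of $a$. For each item $g$, create a negative token located at $g$ that uses the ranking of a $D$-nearest agent. If token $x$ uses the ranking of $a$, its \emph{errors} are $r_j(x)=2d_j(a,x)$ and $r(x)=\sum_jr_j(x)$. By the triangle inequality,
\begin{equation}\label{eq:rank}
x\text{ ranks }y\text{ no later than }z\quad\Longrightarrow\quad d_j(x,y)\le d_j(x,z)+r_j(x).
\end{equation}
By Lemma~\ref{lem:anchors}, $\sum_xr(x)\lesssim\Omega$.

Process the tokens in increasing order of $r$. If an earlier unmoved token lies within $D$-distance $r(x)/\kappa$ of $x$, move $x$ there and give it the ranking and errors of that token. The total movement is $\lesssim\Omega$, and $\sum_xr(x)$ does not increase. Then cancel pairs of opposite tokens at the same location. By the triangle inequality, cancellation does not increase the optimal cost in any metric.

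Now the tokens at each occupied location have the same sign, ranking and errors. We restrict the rankings to the occupied locations and let each location rank itself first. Property \eqref{eq:rank} still holds, and distinct locations satisfy
\begin{equation}\label{eq:acc}
D(x,y)>0\qquad\text{and}\qquad r(x)\le\kappa D(x,y).
\end{equation}
From now on, $M_j$ denotes a $d_j$-optimal matching between the positive and negative tokens, and $t_j(y)=d_j(y,M_j(y))+r_j(y)$. The $d_j$-movements sum over $j$ to the $D$-movement, so
\begin{equation}\label{eq:budget}
\sum_j\sum_yt_j(y)\lesssim\Omega.
\end{equation}
To prove Theorem~\ref{thm:sum}, it suffices to match the tokens at $D$-cost $\lesssim\Omega$.

\subsection{Step 3: Depth and discounted size}\label{sec:size}
A \emph{set} will mean a set of at least two locations. Let $\Delta_j(S)$ be the $d_j$-diameter of $S$. The \emph{size} of $S$ and the \emph{share} of $j$ in $S$ are
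\[
\sz S=\sum_j\Delta_j(S),\qquad \sigma_j(S)=\Delta_j(S)/\sz S .
\]
A \emph{ball} of $x$ is a set that is an initial segment of the ranking of $x$. For $x\in S$, let $B_x(S)$ be the smallest ball of $x$ containing $S$. Let $S^+=\bigcup_{x\in S}B_x(S)$.

A set $S$ is \emph{$(j,a)$-regular} if it contains $x,z$ with $D(x,z)\ge\sz S/a$ and $r_j(x),r_j(z)\le\Delta_j(S)/10$. A superset of $S$ of size at most $a'\sz S$ is then $(j,aa')$-regular.

\begin{lemma}\label{lem:basic}
Let $x\in S$.
\begin{enumerate}
\item[(a)] If $T\subseteq B_x(S)$, then $\Delta_j(T)\le2\Delta_j(S)+2r_j(x)$ and $\sz T\le3\sz S$. If $x\in T$ and $T\not\subseteq B_x(S)$, then $S\subseteq B_x(T)$.
\item[(b)] There are $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j\le14\kappa$ such that $\Delta_j(S^+)\le4\Delta_j(S)+\varepsilon_j\sz S$ and $\Delta_j(B_x(S^+))\le8\Delta_j(S)+\varepsilon_j\sz S$. In particular, $\sz{S^+}\le5\sz S$.
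\item[(c)] The indices $j$ for which $S$ is not $(j,3)$-regular have total share at most $20\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:rank}, \eqref{eq:acc} and the fact that the balls of $x$ are nested. For (b), the point of $S^+$ that $x$ ranks last lies in some $B_{x'}(S)$. So $S^+\subseteq B_x(B_{x'}(S))$, and we apply (a) repeatedly. For (c), let $z$ be the point of $S$ that $x$ ranks last. Then $\sz S\le3D(x,z)$, so each such index has $\Delta_j(S)\le10r_j(x)+10r_j(z)$.
\end{proof}

\paragraph{Links and depth.}
Two balls $P\subseteq P'$ of a location $x$ form a \emph{link} if
\begin{equation}\label{eq:link}
\sum_j\ \max\big(\sigma_j(T')-K\sigma_j(T)\big)_+\ \ge\ \eta .
\end{equation}
For each $j$, the maximum is over balls $P\subseteq T\subseteq T'\subseteq P'$ of $x$ such that $T'$ is $(j,100)$-regular. An empty maximum is zero. A link thus records that some metrics lose most of their share on the way from $P'$ down to $P$.

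Every link satisfies $P^+\subsetneq P'$. Otherwise $P'\subseteq B_x(P^+)$, and Lemma~\ref{lem:basic}(b) gives $\sigma_j(T')\le8\sigma_j(T)+\varepsilon_j$, contradicting \eqref{eq:link}.

Let $\ell(S)$ be the largest number of links in a chain $S\subseteq P_1\subseteq P'_1\subseteq P_2\subseteq P'_2\subseteq\cdots$. A \emph{cluster} is a set $T$ with $T^+=T$. Intersecting clusters are nested, since they are balls of a common location. The \emph{depth} and the \emph{discounted size} of $S$ are
\[
m(S)=\ell(S)+4L\cdot\#\{\text{clusters containing }S\},\qquad E(S)=2^{-m(S)}\sz S .
\]

\begin{lemma}\label{lem:depth}
\begin{enumerate}
\item[(a)] Enlarging a set does not increase $\ell$ or $m$, and does not decrease $E$. Passing from $S$ to $S^+$ lowers $\ell$ and $m$ by at most $1$. Hence $E(S^+)\le10E(S)$, and $E(S\cup T)\le10\max\{E(S),E(T)\}$ if $S$ and $T$ intersect.
\item[(b)] If $S$ and $T$ intersect and $\sz T\le a\sz S$, then $m(T)\ge m(S)-C_a$, where $C_a$ depends only on $a$ and $\lambda$.
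\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we have $S^+\subseteq P_1^+\subseteq P_2$, and the same clusters contain $S$ and $S^+$. If $S$ and $T$ intersect, then $S\cup T$ lies in $S^+$ or in $T^+$.

For (b), let $N=\lfloor\lambda^4\rfloor+1$. We claim that sets with $S_{i-1}^+\subsetneq S_i$ for $i=1,\dots,N$ satisfy $\sz{S_N}>2\sz{S_0}$. Suppose not, and pick $z_i\in S_i\setminus S_{i-1}^+$. For $l<i$, the location $z_l$ ranks all of $S_0$ before $z_i$, so $d_j(z_l,z_i)\ge\Delta_j(S_0)/2-r_j(z_l)$. Summing over $j$ and using \eqref{eq:acc} shows that some $j$ has
\[
\Delta_j(S_N)+12\sum_lr_j(z_l)<3\Delta_j(S_0).
\]
For this $j$, the distances between the $z_i$ lie in $[\Delta_j(S_0)/4,3\Delta_j(S_0)]$, contradicting the packing bound.

Apply the claim to the sets $P'_i$ of a longest chain for $S$. After boundedly many links, $\sz{P'_i}>3\sz T$, and then $T\subseteq(P'_i)^+\subseteq P'_{i+1}$. The same argument applies to the clusters containing $S$.
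\end{proof}

Within a bounded range of depths, the shares are stable. Let $\Theta_j(x,k)$ be the largest share of $j$ in a $(j,100)$-regular ball of $x$ of depth $k$, or zero if there is no such ball.

\begin{lemma}\label{lem:shares}
Fix a location $x$ and integers $k,b$.
\begin{enumerate}
\item[(a)] $\sum_j\Theta_j(x,k)\le K+1$.
\item[(b)] There are $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j\le R^{-2}$ such that $\sigma_j(B)\le\frac R{12}\big(2\sigma_j(Q)+\varepsilon_j\big)$ whenever $B$ is a $(j,100)$-regular ball of $x$, $x\in Q\subseteq B$, $m(B)\ge b-L$ and $m(Q)\le b+2L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Group the balls of $x$ by depth. The smallest and the largest ball of a group do not form a link, since a link has $\ell(P)>\ell(P')$. This gives (a).

For (b), we descend from $B$ to $B_x(Q)$ through at most $4L$ groups. Each step below has additive errors that depend only on $j$ and on the group.
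\begin{itemize}
\item Within a group, the share of $j$ in a $(j,100)$-regular ball is at most $K$ times its share in any smaller ball, up to errors of total at most $\eta$.
\item For the largest ball of a group we may drop the regularity condition, at an additional error of $20\kappa$.
\item Let $P\subsetneq P'$ be consecutive balls with depths in $[b-L,b+2L]$. Then $P$ is not a cluster, as the depths differ by less than $4L$. So $P'\subseteq B_x(P^+)$, and $\sigma_j(P')\le8\sigma_j(P)$ up to errors of total $14\kappa$.
\end{itemize}
Finally, $\sigma_j(B_x(Q))\le2\sigma_j(Q)+2r_j(x)/\sz{P_0}$, where $P_0$ is the smallest ball of $x$. The factors of the descent multiply to at most $(8K)^{4L}=R/12$. The errors sum to at most $12L\eta=R^{-2}$.
\end{proof}

We will repeatedly sum over the sets around one location, using the next lemma.

\begin{lemma}\label{lem:sum}
Fix $j$, a location $y$ and $t\ge0$. Consider a list of $(j,1500)$-regular sets $T\ni y$ with $\Delta_j(T)>0$. Suppose it has $\lesssim1$ entries for each pair of dyadic ranges of $\sz T$ and $\Delta_j(T)$. Then $\sum_T\min\{\Delta_j(T),\,t^2/\Delta_j(T)\}\lesssim t$.
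\end{lemma}
\begin{proof}
It suffices to show that $\lesssim1$ entries have $\Delta_j(T)$ in a given range $[h,2h)$. Keep a constant fraction $T_1,T_2,\dots$ of them whose sizes increase by factors above $12000$. One of the two points witnessing the regularity of $T_i$, say $z_i$, has $D(y,z_i)\ge\sz{T_i}/3000$. For $l<i$ we get $D(z_l,z_i)>3\sz{T_l}$, so $z_l$ ranks all of $T_l$ before $z_i$. Hence $d_j(z_l,z_i)\ge\Delta_j(T_l)/2-r_j(z_l)\ge0.4h$. All $z_i$ are within $d_j$-distance $2h$ of $y$, so the packing bound applies.
\end{proof}

The effect of the errors of $y$ at depth $k$ will be measured by
\[
\nu(y,k)=\max_I\frac{r(y)^2}{\sz I}+\sum_j\max_{I\subseteq T}\ \min\Big\{\Delta_j(T),\ r_j(y),\ \frac{r_j(y)^2}{\Delta_j(I)}\Big\}.
\]
Here $I$ and $T$ contain $y$ and have depths in $[k-6,k+6]$, and $T$ is $(j,1500)$-regular. A fraction with denominator zero is read as $+\infty$.

\begin{lemma}\label{lem:noise}
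$\sum_k\nu(y,k)\lesssim r(y)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:depth}(b), each dyadic range of sizes occurs for $\lesssim1$ values of $k$. Since $\sz I\ge r(y)$, the first terms sum to $\lesssim r(y)$.

Fix $j$, write $t=r_j(y)$, and let $I_k\subseteq T_k$ attain the maximum for $k$. By Lemma~\ref{lem:sum}, the terms with $\Delta_j(T_k)\le4t$ sum to $\lesssim t$. Consider the other values of $k$ in one residue class modulo $14$. The largest contributes at most $t$. If $k<k'$ are consecutive, then $m(T_{k'})\ge m(I_k)+2$, so $I_k\not\subseteq T_{k'}^+$. Hence $T_{k'}\subseteq B_y(I_k)$ and $\Delta_j(I_k)\ge\Delta_j(T_{k'})/4$. The term for $k$ is thus at most $4t^2/\Delta_j(T_{k'})$, and Lemma~\ref{lem:sum} applies again.
\end{proof}

\paragraph{A triangle inequality for the discounted size.}
A \emph{path} is a sequence of at least two locations in which consecutive ones are distinct. We identify paths and edges with their sets of locations, but sums over vertices count repetitions.

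\begin{lemma}\label{lem:path}
There is $C_1=C_1(\lambda)$ such that every path $Q$ satisfies
\begin{equation}\label{eq:path}
E(Q)\le160\sum_{e\text{ edge of }Q}E(e)+C_1\sum_{y\in Q}\ \sum_{k\ge m(Q)}2^{-k}\nu(y,k).
\end{equation}
Moreover, fix $j$ with $\Delta_j(Q)>0$ and mark some edges. Suppose that $t(y)\ge r_j(y)$ for each vertex $y$, and that $t(y)\ge r_j(y)+\Delta_j(e)$ for each marked edge $e$ at $y$. Then the marked edges can be omitted from \eqref{eq:path} if we add
\[
O(1)\sum_{y\in Q}q_y\min\{1,\ t(y)^2/\Delta_j(I_y)^2\}
\]
to the right side. Here $y\in I_y\subseteq Q$ and $\Delta_j(I_y)>0$. There is an increasing chain of sets from $I_y$ to $Q$, with sizes growing by a factor of at most $3$ per step, such that
\begin{equation}\label{eq:q}
0\le q_y\le32\,\Delta_j(I_y)\,E(I)/\Delta_j(I)\qquad\text{for every $I$ in the chain.}
\end{equation}
\end{lemma}

\begin{proof}
We split $Q$ recursively so that, up to the errors, each part keeps at least half of the diameter in every metric. We then follow a random branch.

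\smallskip\noindent{\bf The tree.}
The nodes are subpaths, and the root is $Q$, at level $0$. In a node $I=(x_a,\dots,x_b)$, call position $i$ \emph{rightward} if the location of $I$ that $x_i$ ranks last occurs after position $i$. Position $a$ is rightward and $b$ is not. Choose a rightward $i$ such that $i+1$ is not rightward, and call $e=\{x_i,x_{i+1}\}$ the \emph{middle edge}.

If $e$ is the first or last edge of $I$, then $I$ is a leaf, and $I\subseteq B_y(e)$ for an endpoint $y$ of $e$. Otherwise, the children of $I$ are $(x_a,\dots,x_{i+1})$, with \emph{pivot} $x_{i+1}$, and $(x_i,\dots,x_b)$, with pivot $x_i$. A child $I'$ with pivot $y$ satisfies $I\subseteq B_y(I')\subseteq(I')^+$. Hence $\sz I\le3\sz{I'}$, and all nodes lie in the same clusters.

An edge passes to both children only when it is the middle edge, and afterwards it is always a first or last edge. So each edge lies in at most two leaves, and each vertex is a pivot at most twice.

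\smallskip\noindent{\bf Falls.}
Walk from the root to a leaf, choosing children uniformly at random. For a node $I$ at level $l$, put
\[
X_j(I)=2^l\Delta_j(I),\qquad Y(I)=2^l\sz I .
\]
Let $X$ be $X_j$ or $Y$. Let $r_I$ be the larger of the corresponding errors ($r_j$ or $r$) of the two pivots used to split $I$. The average of $X$ over the children is at least $X(I)$, by the triangle inequality. Each child has value at least $X(I)-2^{l+1}r_I$, by Lemma~\ref{lem:basic}(a).

Let $\cN$ be a set of nodes and $\xi>0$. We say that $X$ \emph{falls from $\xi$ in $\cN$} if the branch has a node with $X\ge\xi$ and a later node with $X\le\xi/2$, and all nodes from the former to the parent of the latter are in $\cN$. We claim that
\begin{equation}\label{eq:fall}
\Pr[X\text{ falls from }\xi\text{ in }\cN]\le4\sum_I2^{-l}\min\{1,(2^{l+1}r_I/\xi)^2\},
\end{equation}
where the sum is over the internal nodes $I\in\cN$ with $X(I)\le\xi+2^{l+1}r_I$.

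Let $\phi(X)=(1-X/\xi)_+^2$. This function is convex and nonincreasing, takes values in $[0,1]$, and has a $(2/\xi^2)$-Lipschitz derivative. The children of $I$ have values at least $X(I)-s$ and $X(I)+s$ for some $0\le s\le2^{l+1}r_I$. So one step raises $\phi$ in expectation by at most $\min\{1,(2^{l+1}r_I/\xi)^2\}$, and not at all if $X(I)>\xi+2^{l+1}r_I$. Consider the process that equals $\phi(X)$ if the walk has met a node with $X\ge\xi$ and has since stepped only out of nodes of $\cN$, and equals $0$ otherwise. Stop it at the first fall, where it is at least $1/4$. It starts at $0$ and can increase only in steps out of nodes of $\cN$. Taking expectations gives \eqref{eq:fall}.

\smallskip\noindent{\bf Accidents.}
For $i\ge0$, let $\xi_i=2^i\sz Q$. Let $\cN_i$ be the set of nodes whose depth is within $6$ of $m(Q)+i$. For dyadic $\xi$, let $\cN_{i,j,\xi}$ consist of the nodes $I\in\cN_i$ that lie in a $(j,1500)$-regular set $T$ with depth within $6$ of $m(Q)+i$ and $\Delta_j(T)\ge2^{-l}\xi$, where $l$ is the level of $I$. Put
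\[
Z_i=\sum_j\sum_{\xi\text{ dyadic}}\xi\cdot\mathbf 1[X_j\text{ falls from }\xi\text{ in }\cN_{i,j,\xi}].
\]
A branch has an \emph{accident} if, for some $i$, either $Y$ falls from $\xi_i$ in $\cN_i$ or $Z_i\ge\eta\xi_i/400$.

In \eqref{eq:fall} for $Y$ and $\xi_i$, only nodes with $Y(I)\le2\xi_i$ appear, by \eqref{eq:acc}. Each contributes $O(r_I^2/(\xi_i\sz I))$. For $\mathbb E[Z_i]$, a node $I$ and an index $j$ contribute $O(\min\{h,r_I^2/h\})$ for each dyadic $h=2^{-l}\xi$ with $\Delta_j(I)-2r_I\le h\le\Delta_j(T)$, where $T$ is an admissible set with the largest $\Delta_j(T)$. The sum over $h$ is $O(\min\{\Delta_j(T),r_I,r_I^2/\Delta_j(I)\})$. Since $\xi_i=2^{m(Q)+i}E(Q)$, Markov's inequality gives
\begin{equation}\label{eq:accident}
\Pr[\text{accident}]\le\frac{C_1}{E(Q)}\sum_{y\in Q}\sum_{k\ge m(Q)}2^{-k}\nu(y,k).
\end{equation}

\smallskip\noindent{\bf Branches without accidents.}
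We claim that on such a branch $I_0\supseteq I_1\supseteq\cdots$, every node satisfies
\begin{equation}\label{eq:good}
2^lE(I_l)\ge E(Q)/8 .
\end{equation}
The idea is that $Y$ must double across each link, since otherwise too many of the $X_j$ would fall.

Fix a node $I$ of the branch, a location $x\in I$ and a longest chain of links for $I$. Keep the links $(P,P')$ with $Q\not\subseteq B_x(P')$. Number them $(P_1,P'_1),\dots,(P_N,P'_N)$, now from the \emph{largest} to the smallest. If two more links follow these in the chain, then $Q$ lies in the larger ball of the second one. So $\ell(I)\le\ell(Q)+N+2$. If $N\ge1$, then also $P'_1\subseteq Q^+$, so $\ell(P'_1)=\ell(I)-N\ge\ell(Q)-1$. Thus
\begin{equation}\label{eq:window}
|\ell(T)-\ell(Q)-i|\le2\qquad\text{whenever }P_i\subseteq T\subseteq P'_i .
\end{equation}
For such $T$, let $l(T)\ge1$ be the first level with $I_{l(T)}\subseteq B_x(T)$. It is at most the level of $I$, and
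\begin{equation}\label{eq:sandwich}
T\subseteq B_x(I_{l(T)-1})\subseteq I_{l(T)}^{++},\qquad I_{l(T)-1}\subseteq B_x(T)^+\subseteq T^{++}.
\end{equation}

We construct levels $l_0=0$ and $l_i\in[l(P'_i)-1,\,l(P_i)]$ with $Y(I_{l_i})\ge\xi_i$. Suppose $l_{i-1}$ is given, and note that $l_{i-1}\le l(P'_i)$. By \eqref{eq:window} and \eqref{eq:sandwich}, the nodes at levels $l_{i-1},\dots,l(P_i)$ have depths in $m(Q)+[i-5,i+4]$. They lie in $\cN_{i-1}\cap\cN_i$, and so they have $Y\ge\xi_i/4$.

Assume for contradiction that $Y<\xi_i$ at all levels in $[l(P'_i)-1,\,l(P_i)]$. Let $\varepsilon_j=r_j(x)/\sz{P_i}$, so that $\sum_j\varepsilon_j\le\kappa$. By \eqref{eq:link}, there is a set of indices $j$, each with sets $P_i\subseteq T\subseteq T'\subseteq P'_i$, such that $T'$ is $(j,100)$-regular,
\[
\sigma_j(T')\ge K(\sigma_j(T)+\varepsilon_j),
\]
and the shares $\sigma_j(T')$ are positive and sum to at least $\eta/2$. Fix such a $j$, and put $l'=l(T')-1$ and $l=l(T)$, so that $l'<l$. By Lemma~\ref{lem:basic}(a),
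\[
2^{l'}\sz{T'}\ge Y(I_{l'+1})/6\ge\xi_i/24,\qquad 2^l\sz T\le6Y(I_{l-1})\le6\xi_i .
\]
The same lemma then gives
\begin{align*}
X_j(I_{l'})&\ge2^{l'}\sz{T'}\big(\sigma_j(T')/2-\varepsilon_j\big)\ge\xi_i\sigma_j(T')/100,\\
X_j(I_l)&\le2^l\sz T\big(2\sigma_j(T)+2\varepsilon_j\big)\le12\,\xi_i\sigma_j(T')/K .
\end{align*}
Let $\xi$ be the largest dyadic number not exceeding $\xi_i\sigma_j(T')/100$. The set $B_x(T')^+$ contains $I_{l'}$ and is $(j,1500)$-regular. It lies in the same clusters as $Q$, so its depth is within $4$ of $m(Q)+i$. Hence $X_j$ falls from $\xi$ in $\cN_{i,j,\xi}$. Summing over $j$ gives $Z_i\ge\eta\xi_i/400$, an accident. So $l_i$ exists.

The nodes from level $l_N$ down to $I$ lie in $\cN_N$. Therefore $Y(I)\ge\xi_N/2\ge2^{m(I)-m(Q)}\sz Q/8$, which is \eqref{eq:good}.

\smallskip\noindent{\bf Conclusion.}
A leaf at level $l$ that satisfies \eqref{eq:good} and has middle edge $e$ is reached with probability $2^{-l}\le80E(e)/E(Q)$. With \eqref{eq:accident}, this proves \eqref{eq:path}.

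For the second statement, call a node \emph{low} if its value $X_j$ is below a quarter of the maximum over its ancestors. Call it \emph{clean} if it and all its ancestors satisfy \eqref{eq:good} and are not low. A branch without accidents either ends in a clean leaf or has a low node with a clean parent.

In the latter case, for some dyadic $\xi$, the process $X_j$ falls from $\xi$ in the set of clean nodes whose running maximum lies in $[\xi,2\xi)$. These sets are disjoint for different $\xi$. By \eqref{eq:fall}, the probability is at most $O(1)\sum_I2^{-l}\min\{1,r_I^2/\Delta_j(I)^2\}$, summed over the clean internal nodes. Clean leaves with an unmarked middle edge are treated as before. A clean leaf $I$ with a marked middle edge has $\Delta_j(I)\le2t(y)$ for an endpoint $y$ of that edge.

So each vertex $y$ is responsible for $O(1)$ terms of the form $O(2^{-l})\min\{1,t(y)^2/\Delta_j(I)^2\}$ with $I\ni y$ clean. Let $I_y$ be the node of the largest term, and let $q_y=2^{-l}E(Q)$. If there is no term, take $I_y=Q$ and $q_y=0$. The chain consists of $I_y$ and its ancestors. For a member $I$ of the chain, $X_j(I)\le4X_j(I_y)$ and \eqref{eq:good} together give \eqref{eq:q}.
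\end{proof}

\subsection{Step 4: Matching in stages}
We match the tokens in stages $b=b_0,\,b_0-L,\dots,L,\,0$, where $b_0$ is a multiple of $L$ that exceeds all depths. Let $W_b$ be the set of tokens that are unmatched before stage $b$. We maintain the following invariant:
\begin{equation}\label{eq:inv}
\text{every pair of opposite tokens in $W_b$ has depth less than } b+L .
\end{equation}
A \emph{target} of stage $b$ is such a pair with depth at least $b$. Within stage $b$, write
\[
w(S)=2^bE(S),\qquad \nu_b(y)=C_1\sum_{k\ge b-L}2^{b-k}\nu(y,k).
\]
By Lemma~\ref{lem:noise}, $\sum_b\nu_b(y)\lesssim r(y)$. Give each pair of locations $\{x,y\}$ the length $w(\{x,y\})+\nu_b(x)+\nu_b(y)$, and let $\rho$ be the shortest-path metric. By \eqref{eq:path},
\begin{equation}\label{eq:tri}
w(Q)\le160\cdot\mathrm{length}(Q)\qquad\text{for every path $Q$ with } m(Q)\ge b-L .
\end{equation}
For a target $v$, let $T_v$ be the set of locations within $\rho$-distance $2w(v)$ of $v$, and let $U_v=T_v^+$.

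\begin{lemma}\label{lem:nbhd}
$\sz{U_v}\le2^{19}\sz v$ and $m(U_v)\ge b-19$.
\end{lemma}
\begin{proof}
Fix $x\in v$, and let $z$ be the point of $T_v$ that $x$ ranks last. We show that $E(U_v)\le2^{19}E(v)$, which implies both claims because $v\subseteq U_v$. If $z\in v$, then $U_v\subseteq v^{++}$ and we are done. Otherwise, let $Q$ be a shortest path from $v$ to $z$.

Suppose that $E(Q)>320E(v)$, and let $Q'$ be the first prefix with this property. Each edge of $Q$ has $E(e)\le2E(v)$, so Lemma~\ref{lem:depth}(a) gives $E(v\cup Q')\le32000E(v)$. Hence $m(Q')\ge m(v\cup Q')\ge b-15$, and \eqref{eq:tri} gives $E(Q')\le320E(v)$, a contradiction. So $E(Q)\le320E(v)$. The bound follows from $U_v\subseteq(v\cup Q)^{++}$.
\end{proof}

\paragraph{One stage.}
Define the \emph{penalty} $\pi(x)=\max_v\big(w(v)-\rho(x,v)\big)_+$, where $v$ ranges over the targets. Choose a partial matching of opposite tokens in $W_b$ that minimizes the $\rho$-length of its pairs plus the penalties of its \emph{free} tokens. Let $V_b$ be this minimum. We match the chosen pairs. Then we greedily match targets among the free tokens until none is left. This preserves \eqref{eq:inv}, and no token survives stage $0$.

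A chosen pair $\{x,y\}$ with $\pi(x)\ge\pi(y)$ has $\rho(x,y)\le2\pi(x)$. So its shortest path lies in some $T_v$, and \eqref{eq:tri} gives $w(\{x,y\})\le160\rho(x,y)$. A greedily matched target $v\ni x$ has $w(v)\le\pi(x)$. Hence
\begin{equation}\label{eq:stage}
\sum_{e\text{ matched in stage }b}2^bE(e)\le160\,V_b .
\end{equation}
By \eqref{eq:inv}, the $D$-cost of the stage is at most $160\cdot2^LV_b$. It remains to prove that $\sum_bV_b\lesssim\Omega$.

\paragraph{Splitting the dual among the metrics.}
The penalty is $1$-Lipschitz for $\rho$. Add a point $*$ at distance $\pi(x)$ from each $x\in W_b$, and replace $\rho(x,y)$ by $\min\{\rho(x,y),\pi(x)+\pi(y)\}$. Then $V_b$ is the minimum cost of a perfect matching of $W_b$ in this metric. By Kantorovich--Rubinstein duality, this cost is the maximum of $\sum_x\mu(x)f(x)$ over $1$-Lipschitz functions $f$, where $\mu(x)=\pm1$ is the sign of $x$. Normalizing $f(*)=0$, we obtain
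\[
V_b=\sum_{x\in W_b}\mu(x)f(x),\qquad |f(x)|\le\pi(x),\qquad |f(x)-f(y)|\le\rho(x,y).
\]

A \emph{type} is a pair $\alpha=(j,\theta)$ with $\theta$ dyadic. A target $v$ \emph{has type} $\alpha$ if
\[
U_v\text{ is $(j,3)$-regular},\qquad \Delta_j(U_v)\le8\Delta_j(T_v),\qquad \theta\le\sigma_j(U_v)<2\theta .
\]
The \emph{weight} of a collection of types is the sum of their values $\theta$. By Lemma~\ref{lem:basic}(b,c), the types of any one target have weight at least $1/3$.

If $v$ has type $(j,\theta)$ and $x\in U_v$, then $B_x(U_v)$ is $(j,9)$-regular, has depth in $[b-L,b+L]$, and gives $j$ a share of at least $\theta/3$. So, by Lemma~\ref{lem:shares}(a),
\begin{equation}\label{eq:overlap}
\text{for each $x$, the types of all targets $v$ with $x\in U_v$ have weight } O(L).
\end{equation}

Define $\pi_\alpha$ like $\pi$, using only targets of type $\alpha$. Put
\[
H=\sum_\alpha\theta\pi_\alpha\ge\pi/3,\qquad f_\alpha=\theta\pi_\alpha f/H,
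\]
with $f_\alpha=0$ where $H=0$. Then $f=\sum_\alpha f_\alpha$ and $|f_\alpha|\le3\theta\pi_\alpha$. The function $H$ is $O(L)$-Lipschitz by \eqref{eq:overlap}, and both $|f|/H$ and $\pi_\alpha/H$ are at most $3$. The product rule gives
\begin{equation}\label{eq:lip}
|f_\alpha(x)-f_\alpha(y)|\le O(L)\,\theta\cdot\min\big\{\rho(x,y),\ \max\{\pi_\alpha(x),\pi_\alpha(y)\}\big\}.
\end{equation}

Let $x\in W_b$ have $\pi_\alpha(x)>0$, and fix a target $v$ that attains $\pi_\alpha(x)$. We call $x$ \emph{good for $\alpha$} if both conditions below hold, and \emph{bad for $\alpha$} otherwise.
\begin{enumerate}
\item[(G1)] $\Theta_j(x,k)\le R\,(b+2L+1-k)^2\,\theta$ for all $k\le b+2L$.
\item[(G2)] $\sigma_j(Q)\ge\theta/R$ for all sets $Q$ with $x\in Q\subseteq U_v$ and $m(Q)\le b+2L$.
\end{enumerate}

\begin{lemma}\label{lem:bad}
The types for which a given token is bad have weight $O(1/R)$.
\end{lemma}
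\begin{proof}
The types violating (G1) have weight at most $\sum_{k\le b+2L}\sum_j2\Theta_j(x,k)/(R(b+2L+1-k)^2)$. This is $O(1/R)$ by Lemma~\ref{lem:shares}(a). If (G2) fails, then Lemma~\ref{lem:shares}(b) for $B_x(U_v)$ gives $\theta/3\le\theta/6+R\varepsilon_j/12$. So $\theta\le R\varepsilon_j/2$, and these types have weight at most $1/R$.
\end{proof}

\paragraph{Comparing a stage with $M_j$.}
Fix a type $\alpha=(j,\theta)$. We bound $\sum_{x\in W_b}\mu(x)f_\alpha(x)$ by pairing the tokens of $W_b$. Call a chosen pair of this stage \emph{retained} if one of its tokens is bad for $\alpha$. Call the pairs matched in earlier stages \emph{old}. A retained pair $\{x,y\}$ contributes $O(L)\theta\rho(x,y)$.

The other tokens of $W_b$ are the ends of disjoint paths that alternate between $M_j$ and the old or retained pairs. The two ends $x,x'$ of a path have opposite signs. Assume that $\pi_\alpha(x)\ge\pi_\alpha(x')$. If $\pi_\alpha(x)=0$, the ends contribute nothing. If $x$ is bad, then it is free, and they contribute at most $6\theta\pi(x)$.

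Suppose that $x$ is good, with target $v$. Let $Q$ be the initial part of the path from $x$ to its first token outside $T_v$, or the whole path if there is no such token. Let $z$ be the last token of $Q$. By \eqref{eq:lip}, the ends contribute $O(L)\theta u$, where
\[
u=\min\{\rho(x,x'),\,w(v)\}\le\rho(x,z).
\]
The inequality holds because $\rho(x,z)\ge w(v)$ when $z\notin T_v$. We bound $\theta u$ using the first of the following cases that applies.

\medskip\noindent{\bf Case 1 [Some $y\in Q\cap U_v$ has $\Delta_j(U_v)\le16t_j(y)$]:}
Here $\theta u\le\theta\sz v\le\Delta_j(U_v)$. We record a \emph{light charge} of $\Delta_j(U_v)$ to $(j,y)$.

\medskip\noindent{\bf Case 2 [$z\notin U_v$]:}
The last edge $e=\{y,z\}$ of $Q$ satisfies $T_v\subseteq B_y(e)$. If $e$ were in $M_j$, we would have $\Delta_j(U_v)\le8\Delta_j(T_v)\le16t_j(y)$, which is Case 1. So $e$ is old or retained, and $u\le w(v)\le10w(e)$.

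\medskip\noindent{\bf Case 3 [$\rho(x,z)\le2\nu_b(x)+2\nu_b(z)$]:}
This bounds $u$ directly, and $x,z\in U_v$.

\medskip\noindent{\bf Case 4 [None of the above]:}
Now $Q\subseteq U_v$. Since $\rho(x,z)\le w(Q)+\nu_b(x)+\nu_b(z)$, we have $u\le\rho(x,z)\le2w(Q)$. We also have $m(Q)\le b+2L$. If $z=x'$, this follows from \eqref{eq:inv}. Otherwise $E(Q)\ge E(v)/2$, and Lemma~\ref{lem:nbhd} gives $m(Q)\le m(v)+20$. Thus $\sigma_j(Q)\ge\theta/R$ by (G2).

Apply Lemma~\ref{lem:path}, marking the edges of $M_j$. Up to an absolute factor, $\theta u$ is at most
\[
\theta\sum_{e\in Q\text{ old or retained}}w(e)+\theta\sum_{y\in Q}\nu_b(y)+\sum_{y\in Q}\theta2^bq_y\min\{1,\,t_j(y)^2/\Delta_j(I_y)^2\}.
\]
We record each term of the last sum as a \emph{heavy charge} to $(j,y)$.

\medskip
Now sum over all types. By Lemma~\ref{lem:bad}, the retained pairs and the bad free tokens contribute $O(L/R)V_b$. An old pair, or a term $\nu_b(y)$, is used at most once per type. It is used only if it involves a token in $U_v$ for a target $v$ of that type. By \eqref{eq:overlap} and \eqref{eq:stage}, we obtain
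\begin{equation}\label{eq:rec}
V_b\le O(L/R)\,V_b+O(L^2)\sum_{b'>b}2^{b-b'}V_{b'}+O(L^2)\sum_y\nu_b(y)+O(L)\cdot(\text{charges of stage }b).
\end{equation}

\begin{lemma}\label{lem:charges}
Over all stages, the charges to $(j,y)$ sum to $\lesssim t_j(y)$.
\end{lemma}
\begin{proof}
Write $t=t_j(y)$. There is at most one charge $\chi$ for each pair $(b,\theta)$. We index its data by $\chi$, and write $U_\chi\ni y$ for its set $U_v$. By Lemma~\ref{lem:depth}(b), the dyadic ranges of $\sz{U_\chi}$ and $\Delta_j(U_\chi)$ leave $\lesssim1$ possibilities for $(b,\theta)$. So Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:uses}
\sum_\chi\min\{\Delta_j(U_\chi),\ t^2/\Delta_j(U_\chi)\}\lesssim t .
\end{equation}
This bounds the light charges. From now on all charges are heavy, so $\Delta_j(U_\chi)>16t$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:beyond}
y\in I\ \text{ and }\ \sz I>3\sz{U_\chi}\quad\Longrightarrow\quad\Delta_j(I)\ge\Delta_j(U_\chi)/4 .
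\end{equation}
Define the \emph{rate} of a charge as $s_\chi=\theta_\chi2^{b_\chi}$. Both $\Delta_j(U_\chi)/E(U_\chi)$ and $\Delta_j(Q_\chi)/E(Q_\chi)$ are $\gtrsim s_\chi$.

We first compare two charges $\chi,\chi'$ with $\sz{Q_\chi}\le3\sz{U_{\chi'}}$. Let $x$ be the good end of $Q_\chi$, and let $B=B_x(Q_\chi\cup U_{\chi'})$. Then $\sz B\le12\sz{U_{\chi'}}$. So $B$ is $(j,36)$-regular, $\sigma_j(B)\ge\theta_{\chi'}/12$, and $b_{\chi'}-C\le m(B)\le b_\chi+2L$. Condition (G1) gives $\theta_{\chi'}\lesssim(1+|b_\chi-b_{\chi'}|)^2\theta_\chi$. Therefore
\begin{equation}\label{eq:rates}
b_{\chi'}\le b_\chi+C\qquad\text{and}\qquad s_{\chi'}\lesssim2^{(b_{\chi'}-b_\chi)/2}s_\chi\lesssim s_\chi .
\end{equation}
Any two charges can be compared in this way in at least one order. Hence each rate belongs to $\lesssim1$ charges.

Let $I_\chi$ and $q_\chi$ be the set $I_y$ and the number $q_y$ of the charge $\chi$. Let $\chi^*$ be a charge of largest rate with $\sz{I_\chi}\le3\sz{U_{\chi^*}}$. The charge $\chi$ itself qualifies, so $s_{\chi^*}\ge s_\chi$. We claim that $q_\chi\lesssim\Delta_j(I_\chi)/s_{\chi^*}$.
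\begin{itemize}
\item If $\sz{Q_\chi}\le3\sz{U_{\chi^*}}$, use \eqref{eq:q} with $I=Q_\chi$, and then \eqref{eq:rates}.
\item Otherwise, the chain of Lemma~\ref{lem:path} has a member $I$ with $3\sz{U_{\chi^*}}<\sz I\le9\sz{U_{\chi^*}}$. By Lemma~\ref{lem:depth}(b), $E(I)\lesssim E(U_{\chi^*})$. The claim follows from \eqref{eq:q} and \eqref{eq:beyond}.
\end{itemize}
So the amount of the charge $\chi$ is
\[
\lesssim\ \frac{s_\chi}{s_{\chi^*}}\,\min\{t,\ t^2/\Delta_j(I_\chi)\}.
\]
Group the charges by the value $s=s_{\chi^*}$. In each group, the ratios $s_\chi/s$ sum to $\lesssim1$. The group of the largest rate thus contributes $\lesssim t$. For any other $s$, let $\chi'$ be a charge with the next larger rate. Every $\chi$ in the group has $\sz{I_\chi}>3\sz{U_{\chi'}}$, so by \eqref{eq:beyond} the group contributes $\lesssim t^2/\Delta_j(U_{\chi'})$. Different groups have different $\chi'$, and \eqref{eq:uses} completes the proof.
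\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Sum \eqref{eq:rec} over the stages. Distinct stages differ by at least $L$, so the coefficient of $\sum_bV_b$ on the right is $O(L/R+L^22^{-L})$. The hidden constant is absolute, so we can fix $L$ to make this coefficient at most $1/2$. Lemmas~\ref{lem:noise} and~\ref{lem:charges} and the bound \eqref{eq:budget} then give
\[
\sum_bV_b\lesssim\sum_yr(y)+\sum_j\sum_yt_j(y)\lesssim\Omega .
\]
By \eqref{eq:inv} and \eqref{eq:stage}, the stages match all tokens at $D$-cost $\lesssim\Omega$. We restore the cancelled pairs, undo the movements of Step 2, and return each agent from its favorite item. This adds $\lesssim\Omega$ and yields a matching of the agents to the items.
\end{proof}

\section{Conclusion and Future Directions}
We showed that rankings suffice for a constant-factor approximation, in expectation, of the minimum total matching cost in every space of bounded doubling dimension. Superconstant lower bounds for randomized algorithms and this objective therefore require unbounded dimension.

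Several questions remain. Our algorithm is randomized, and we do not know whether a deterministic algorithm can have constant utilitarian distortion in the plane. It is defined through a minimax problem, so a polynomial-time or combinatorial algorithm would also be of interest. Finally, our constant is very large and we have not tried to optimize it. Determining how the optimal distortion grows with the dimension, and its value in the plane, are natural next steps.

\end{document}
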